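# Causal Meta-Mediation Analysis When Sites Speak Only Once: Minimax Rates and the Attribution of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated meta-mediation analysis pairs the outcome mechanism of one site with the mediator mechanism of another, and uses the resulting table of indirect effects to attribute heterogeneity to one mechanism or the other. We ask which sites must hear from which for this table to be estimable at the root-$n$ rate. We consider right-censored outcomes, $n$ patients per site, $s$ covariate strata and $d$ sparsely acting mediators, with mechanisms that differ by at most $H$ across sites. Each site is limited either to $B$ bits or to $(B/n)$-concentrated differential privacy. For every communication schedule, we determine the minimax mean squared error of every entry up to constants. It is $1/n$ if each of the two sites speaks after hearing the other, and $\{1+H^2s\log(1+d/B)\}/n$ otherwise. When sites speak only once, the uncorrected G-formula can therefore be optimal, at a rate as slow as $n^{-1/4}$. Heterogeneity can then be detected with power tending to one, while no method does appreciably better than guessing whether it is outcome-related, mediator-related or an interaction. With $K$ sites, restoring the root-$n$ rate takes exactly $2K-1$ messages.

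## 1 Introduction

In a federated health data network, each release by a site may need its own approval, so methods that use one message per site are attractive. Such methods exist for average treatment effects (Han et al., 2025), parametric models (Montagnani et al., 2026) and sparse regression (Lee et al., 2017; Battey et al., 2018). Federated mediation methods use more communication. Jang et al. (2026) make two passes through the sites under a common parametric model. Beclin and Vo (2026), building on Beclin et al. (2026), allow mechanisms to differ. They estimate a natural indirect effect $\zeta_{k,p}$ on survival for every outcome source $k$ and mediator source $p$, and split the variance of this table into outcome-related, mediator-related and interaction components. Their estimators require several exchanges and carry no formal privacy guarantee. They leave the behavior of these estimators under restricted communication for future work.

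Interaction is known to help in other distributed problems. Examples include classification (Dagan and Feldman, 2020), sparse mean estimation (Acharya et al., 2022) and quadratic functionals (Butucea et al., 2023), all with one observation per participant, and regression with the covariates divided between servers (Auddy et al., 2026). Shamir (2014) and Braverman et al. (2016) bound the communication needed to find sparse signals that are too weak for any one participant to see. The site-by-site table poses a different problem. Each site can fit its own models well, transmit them in full, and estimate its own indirect effect at the root-$n$ rate. To our knowledge, it has not been asked whether any such one-time summary also determines the *source* of the heterogeneity between sites.

In this paper, we answer this question in a sparse survival mediation model. We obtain matching upper and lower bounds for each entry of the table, under every schedule and under either a bit or a privacy constraint. The bounds have no logarithmic gap and show that the cost of a missing reply is proportional to the departure from transportability. We then find the smallest number of messages that permits root-$n$ estimation, and show that single messages can reveal heterogeneity without revealing its source. All proofs are in the Appendix.

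## 2 Site-by-site indirect effects under limited communication

Consider $K\ge2$ source sites $S=1,\ldots,K$, each with $n$ independent and identically distributed patients. We use the notation of Beclin and Vo (2026): $A$ is a binary treatment, $M$ a vector of mediators, $R$ the indicator that $M$ is missing, and $T$ and $C$ are discrete event and censoring times. Write $\tilde T=\min(T,C)$. The first follow-up time is $t_0$, and $\nu\ge t_0$ is a finite horizon.

We take $M\in\{-1,1\}^d$. The baseline covariate $L\in\{1,\ldots,s\}$ labels strata that are equally frequent in the target population. With $S_k^0(\nu\mid l,m)=\mathbb P(T>\nu\mid A=0,L=l,M=m,S=k)$, the indirect effect with outcome source $k$ and mediator source $p$ is

$$\zeta_{k,p}=\theta_{k,p}^{0,1}-\theta_{k,p}^{0,0},\qquad \theta_{k,p}^{0,a^*}=\frac1s\sum_{l=1}^s\mathbb E\{S_k^0(\nu\mid l,M)\mid A=a^*,L=l,S=p\}.$$

**Assumption 1 (Sparse mechanisms).** For all sites $k,p$ and strata $l$:

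1. $\mathbb E(M\mid A=0,l,k)=0$, $\ \mathbb E(MM^\top\mid A=0,l,k)=I_d$ and $\mathbb E(M\mid A=1,l,k)=\alpha_k(l)$.
2. $S_k^0(\nu\mid l,m)=\beta_{0,k}(l)+\beta_k(l)^\top m$.
3. Each of $\alpha_k(l)$ and $\beta_k(l)$ has at most $r$ nonzero entries, where $r\ge1$.
4. $\|\alpha_k(l)-\alpha_p(l)\|_\infty\le H$ and $\|\beta_k(l)-\beta_p(l)\|_\infty\le H$, where $0\le H\le2$.

The active mediators are unknown and may vary by stratum and site. Transportability corresponds to $H=0$, while $H=2$ leaves the differences between sites unrestricted. Under Assumption 1,

$$\zeta_{k,p}=\frac1s\sum_{l=1}^s\beta_k(l)^\top\alpha_p(l).\tag{1}$$

**Assumption 2 (Missingness, censoring and positivity).** Within each site, $R\perp(M,T,C)\mid A,L$ and $C\perp T\mid A,L,M,R=0$. The functions $G_k(l,m)=\mathbb P(C>\nu\mid A=0,l,m,k)$ are known. For some $c_0\in(0,1/2]$, we have $G_k\ge c_0$ and $\mathbb P(L=l,A=a,R=0\mid S=k)\ge c_0/s$ for all $l,a,k$.

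Let $\mathcal M$ be the set of distributions satisfying both assumptions. The standardized mediators and the known $G_k$ are needed only for our upper bounds. The lower bounds apply to every larger model.

With uniform weights, let $\zeta$, $\zeta_{k,\cdot}$ and $\zeta_{\cdot,p}$ be the overall, row and column means of the table. Its variance is

$$\tau^2=\underbrace{\frac1K\sum_k(\zeta_{k,\cdot}-\zeta)^2}_{\text{outcome-related, }\xi^2}+\underbrace{\frac1K\sum_p(\zeta_{\cdot,p}-\zeta)^2}_{\text{mediator-related, }\eta^2}+\underbrace{\frac1{K^2}\sum_{k,p}(\zeta_{k,p}-\zeta_{k,\cdot}-\zeta_{\cdot,p}+\zeta)^2}_{\text{interaction, }\iota^2}.\tag{2}$$

**Schedules.** A *schedule* lists in advance the sites that broadcast in each of finitely many rounds. Every site appears at least once. A message may depend on the sender's data and private random numbers, on public random numbers, and on all messages from earlier rounds. An estimator is a function of the resulting transcript and the public random numbers.

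Site $p$ *answers* site $k$ if $p=k$, or if the last round of $p$ is strictly later than the first round of $k$. The pair $(k,p)$ *converses* if each site answers the other. If every site speaks once, simultaneously or in turn, only the diagonal pairs converse. With two simultaneous rounds, all pairs do.

**Budgets.** Fix the public random numbers and the data and random numbers of all sites but one. The transcript is then a randomized function of the remaining site's data. We impose one of two constraints on this function, for every site.

- **Bit budget.** It takes at most $2^B$ values, as is the case when the site sends $B$ bits in total.
- **Privacy budget.** It is $(B/n)$-zero-concentrated differentially private (zCDP; Bun and Steinke, 2016). That is, for two data sets differing in one record, the Rényi divergence of each order $q>1$ between the laws of the transcript is at most $qB/n$. Message length is unrestricted.

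**Assumption 3 (Sample size and budget).** The budget $B$ is an integer and, for a sufficiently large constant $C_0=C_0(K,r,c_0)$,

$$n\ge C_0,\qquad s\log(nd)\le\sqrt n,\qquad B\ge C_0\,s\log(nd).$$

The second condition is the usual $n^{-1/4}$ rate for nuisance estimation. The third lets each site publish its fitted models, and allows any privacy parameter $B/n\ge C_0n^{-1/2}$. Constants in $\lesssim$ and $\asymp$ depend only on $(K,r,c_0)$ unless stated otherwise.

## 3 Federated estimation strategies

The results are expressed through

$$\Delta^2=\frac{H^2s}{n}\log\Big(1+\frac dB\Big),\qquad 
\mathcal R_{k,p}=\begin{cases}n^{-1}&\text{if }(k,p)\text{ converses},\\ n^{-1}+\Delta^2&\text{otherwise.}\end{cases}$$

### 3.1 One-Step estimation under a given schedule

A *cell* consists of the patients with $R=0$ in one site, stratum and treatment arm. Each of them has a score

$$X=M\quad\text{if }A=1,\qquad\quad X=M\,I(\tilde T>\nu)/G_k(l,M)\quad\text{if }A=0.$$

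By Assumptions 1 and 2, the mean $\vartheta$ of the score is $\alpha_k(l)$ in a treated cell and $\beta_k(l)$ in a control cell.

The One-Step correction for (1) requires each site to evaluate its data on the mediators selected by the other site. A site that answers knows which mediators these are. A site that does not answer must prepare a correction for all of them. Algorithm 1 produces both kinds of correction.

**Algorithm 1: Releases from one cell**

Let $N=\lfloor c_0n/(4s)\rfloor$, $D=\min(d,B)$ and $Q=\lfloor B/(4s)\rfloor$. Let $\bar X$ and $\bar X'$ be the means of the first $N$ and the next $N$ scores, padded with zeros if the cell is too small.

1. **Fitted model**, sent in the site's first round. Let $\Theta$ be the set of $r$-sparse vectors with entries in $N^{-1}\mathbb Z\cap[-1,1]$. Draw $\hat\vartheta\in\Theta$ with probability proportional to $\exp\{-\sqrt{N\log(nd)}\,\|\bar X-\hat\vartheta\|_\infty\}$.

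2. **Directed correction**, sent in its last round. Define $\vartheta_j^\circ$ by rounding $\bar X_j'$ to a multiple of $1/n$ (bit budget), or by adding independent $\mathcal N(0,1/N)$ noise (privacy budget). Send $\vartheta_j^\circ$ for each $j$ used by an opposite-arm fitted model in the same stratum, at any site that this site answers.

3. **Undirected correction**, also sent in its last round. Put $z=\bar X'-\hat\vartheta$. Let $\Lambda$ be the $(D+1)$th largest $|z_j|$, with $\Lambda=0$ if $D=d$. Set $y_j=\operatorname{sign}(z_j)(|z_j|-\Lambda)_+$.
   - *Privacy budget.* Send $\tilde y=y+\mathcal N(0,\sigma^2I_d)$, where $\sigma^2=64Dn/(c_0^2N^2B)$.
   - *Bit budget.* Use fresh public vectors $g_1,\ldots,g_Q\sim\mathcal N(0,I_d)$. Send the signs of $g_i^\top y$ and the value $\varrho$ of $\|y\|_2$ rounded to a multiple of $1/n$. Define $\tilde y=\varrho\sqrt{\pi/2}\,Q^{-1}\sum_i\operatorname{sign}(g_i^\top y)g_i$.

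   In either case, set $\tilde\vartheta=\hat\vartheta+\tilde y$.

Step 1 is the exponential mechanism of McSherry and Talwar (2007). The sign sketch is standard in one-bit compressed sensing (Plan and Vershynin, 2013). Thresholding at an order statistic is related to the private selection method of Durfee and Rogers (2019).

**G-formula estimator.** Substituting the fitted models in (1) needs one message per site. By Lemma 1(a) in the Appendix, its root mean squared error is at most of order $\sqrt{s\log(nd)/n}$.

**Scheduled One-Step estimator.** Suppressing the stratum, define

$$\hat{\mathsf A}_{k,p}=\begin{cases}\hat\alpha_p^\top\beta_k^\circ&\text{if }k\text{ answers }p,\\ \hat\alpha_k^\top\beta_k^\circ+(\hat\alpha_p-\hat\alpha_k)^\top\tilde\beta_k&\text{otherwise,}\end{cases}$$

$$\hat{\mathsf B}_{k,p}=\begin{cases}\hat\beta_k^\top\alpha_p^\circ&\text{if }p\text{ answers }k,\\ \hat\beta_p^\top\alpha_p^\circ+(\hat\beta_k-\hat\beta_p)^\top\tilde\alpha_p&\text{otherwise.}\end{cases}$$

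The estimator is

$$\hat\zeta_{k,p}=\frac1s\sum_{l=1}^s\big\{\hat{\mathsf A}_{k,p}(l)+\hat{\mathsf B}_{k,p}(l)-\hat\beta_k(l)^\top\hat\alpha_p(l)\big\},\tag{3}$$

truncated to $[-1,1]$. For a conversing pair, this is the familiar bias-corrected inner product (Guo et al., 2019). A site that has not heard its partner uses its own model in place of the partner's, and the undirected correction covers only the difference. The value of $H$ need not be known.

**Proposition 1 (Upper bound).** *Under Assumptions 1–3, for every schedule, each version of Algorithm 1 respects the corresponding budget, and*

$$\sup_{\mathcal M}\mathbb E(\hat\zeta_{k,p}-\zeta_{k,p})^2\lesssim\mathcal R_{k,p}\qquad\text{for all }k,p.$$

### 3.2 Minimax optimality

No other choice of messages improves on this rate.

**Proposition 2 (Lower bound).** *Under Assumptions 1–3, fix any schedule and any protocol that respects either budget. Let $\zeta_\omega=\sum_{k,p}\omega_{k,p}\zeta_{k,p}$, with nonnegative weights summing to one. Every estimator satisfies*

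$$\sup_{\mathcal M}\mathbb E(\hat\zeta_\omega-\zeta_\omega)^2\gtrsim\max_{k,p}\ \omega_{k,p}^2\,\mathcal R_{k,p}.$$

*In particular, the minimax mean squared error for $\zeta_{k,p}$ is of order $\mathcal R_{k,p}$.*

The proof gives the site that finishes first a weak signal on one mediator per stratum. It gives the other site a stronger signal on the same mediators. The first site cannot tell which mediators will matter, and cannot afford to report on all of them. Its errors then add up across strata as a bias. The construction uses randomized treatment, no missing data, no covariate shift and good overlap.

For a pair that does not converse, the rate has three readings.

1. **Under transportability**, $H=0$ and one round attains the root-$n$ rate.
2. **When $d\le B$**, the mean squared error is inflated by a factor of order $1+H^2sd/B$. For $H\asymp1$, root-$n$ estimation needs $B\gtrsim sd$. A conversing pair needs only $B\asymp s\log(nd)$.
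3. **When $d\ge\max(B^2,n)$ and $H\asymp1$**, the minimax rate is $\sqrt{s\log(nd)/n}$. The G-formula is then rate-optimal, so no bias correction can improve its order.

For example, take $B=n$, $d=n^2$, $H=1$ and $s\asymp\sqrt n/\log^2n$. The fitted models converge faster than $n^{-1/4}$, and two rounds give error $n^{-1/2}$. With one message per site, the best possible error is of order $n^{-1/4}(\log n)^{-1/2}$.

**Corollary 1 (Number of messages).** *Suppose that $n\Delta^2\to\infty$, and fix the weights $\omega$. Form a graph joining distinct sites $k,p$ whenever $\omega_{k,p}+\omega_{p,k}>0$. A schedule permits uniformly root-$n$ estimation of $\zeta_\omega$ in mean square if and only if every edge converses. The smallest number of messages in such a schedule is $K$ plus the size of a minimum vertex cover. For the overall mean $\zeta$, and for the whole table, it is $2K-1$.*

**Remark 3.1.** Many mediators are not essential. The lower bounds also hold with one binary mediator and $d$ binary baseline covariates, a structure typical of claims data (Appendix C.4).

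## 4 Application to the heterogeneity decomposition

At the scale $\Delta$, all non-conversing entries can be changed together, in any pattern, with little effect on the transcript.

**Proposition 3 (Indistinguishable tables).** *Under Assumptions 1–3, suppose that $s\to\infty$ and $n\Delta^2\to\infty$. Fix a schedule and $\epsilon\in(0,1)$. There is a sequence $\Delta'\asymp\Delta$, with constants also depending on $\epsilon$, and for large $n$ there are priors $\Pi_F$ on $\mathcal M$, indexed by $F\in[-1,1]^{K\times K}$, such that:*

1. *Under $\Pi_F$, $\zeta_{k,p}/\Delta'\to F_{k,p}$ in probability, with exact equality for conversing pairs.*
2. *If $F$ and $F'$ agree on the conversing pairs, then for every protocol respecting either budget, the laws of the transcript and public random numbers under $\Pi_F$ and $\Pi_{F'}$ are within $\epsilon$ in total variation.*

For $K=3$, consider

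$$F^{\rm out}=\begin{pmatrix}1&1&1\\0&0&0\\-1&-1&-1\end{pmatrix},\quad F^{\rm med}=\begin{pmatrix}1&0&-1\\1&0&-1\\1&0&-1\end{pmatrix},\quad F^{\rm int}=\begin{pmatrix}1&-1&0\\-1&0&1\\0&1&-1\end{pmatrix}.\tag{4}$$

These tables have the same diagonal, mean and total variance. Their heterogeneity is entirely outcome-related, entirely mediator-related and entirely an interaction, respectively.

**Corollary 2 (Attribution of heterogeneity).** *Under the conditions of Proposition 3, let $K\ge3$.*

1. *Suppose that every site speaks once. For some $c>0$ depending on $\epsilon$, consider the distributions in $\mathcal M$ for which $\tau\ge c\Delta$, $|\zeta_{1,1}-\zeta_{3,3}|\ge c\Delta$, and one component of (2) is at least $0.99\,\tau^2$. Uniformly over this class, a test of $\tau^2=0$ can have size tending to zero and power tending to one. However, for large $n$, every protocol and rule for naming the dominant component has worst-case success probability at most $1/3+\epsilon$.*
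2. *Estimator (3) consistently estimates the three shares $\xi^2/\tau^2$, $\eta^2/\tau^2$ and $\iota^2/\tau^2$ in one round if $\tau/\Delta\to\infty$, and in two rounds if $\sqrt n\,\tau\to\infty$.*

Thus $\Delta$ is the order of heterogeneity needed for attribution from single messages. A conventional meta-analysis uses only the diagonal and does not face this restriction.

## 5 Conclusion

We determined the minimax error of the site-by-site table of indirect effects under every communication schedule, for both bit and privacy budgets. The schedule affects an entry only through whether its two sources answer each other. If they do not, the extra error is proportional to the difference between site mechanisms. A second message is therefore needed in the very settings that the heterogeneity decomposition is meant to diagnose.

Several limitations remain. The results give rates for fixed $K$ and $r$, and we have not optimized the constants. The upper bounds use standardized mediators and a known censoring law, and it would be useful to attain them with both estimated. The lower bounds do not cover long encrypted messages, whose protection is computational. Finally, the multi-way tables arising from ordered mediators may depend on the schedule in more ways than the two-way table does.

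## References

Acharya, J., Canonne, C. L., Sun, Z., and Tyagi, H. (2022). The role of interactivity in structured estimation. *COLT*. arXiv:2203.06870.

Auddy, A., Cai, T. T., and Chakraborty, A. (2026). Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68.

Battey, H., Fan, J., Liu, H., Lu, J., and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Annals of Statistics*, 46.

Beclin, M.-F., Courrèges-Vartanian, A., Lefebvre, G., and Vo, T.-T. (2026). Causally interpretable meta-mediation analysis with missing at random mediator and outcome data. arXiv:2607.25822.

Beclin, M.-F. and Vo, T.-T. (2026). Privacy-preserving causal meta-mediation analysis with survival outcomes. arXiv:2609.11685.

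Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.

Butucea, C., Rohde, A., and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Annals of Statistics*, 51.

Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.

Durfee, D. and Rogers, R. (2019). Practical differentially private top-k selection with pay-what-you-get composition. *NeurIPS*.

Guo, Z., Wang, W., Cai, T. T., and Li, H. (2019). Optimal estimation of genetic relatedness in high-dimensional linear models. *Journal of the American Statistical Association*, 114.

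Han, L., Hou, J., Cho, K., Duan, R., and Cai, T. (2025). Federated adaptive causal estimation (FACE) of target treatment effects. *Journal of the American Statistical Association*, 120.

Jang, H., Radwan, R., Risk, M., Lee, Y., Bian, J., Shi, X., Guo, S., and Zhao, L. (2026). Privacy-preserving causal mediation analysis using distributed electronic health record networks. arXiv:2607.17958.

Kremer, I., Nisan, N., and Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*, 8.

Lee, J. D., Liu, Q., Sun, Y., and Taylor, J. E. (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research*, 18.

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010). The limits of two-party differential privacy. *FOCS*.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Montagnani, L., Coolen, A. C. C., and Jonker, M. A. (2026). An accurate and single-communication federated inference algorithm. arXiv:2608.27063.

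Plan, Y. and Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Transactions on Information Theory*, 59.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.

## Appendix A. Upper bound

Throughout the Appendix, $\ell=\log(nd)$ and $\psi=\log(1+d/B)\le\ell$. Note that $N\asymp n/s$.

### A.1 Budgets

**Bits.** The $2s$ cells of a site send at most $2sQ\le B/2$ signs. All other releases take $O(\ell)$ bits per cell, so at most $B/2$ in total by Assumption 3.

**Privacy.** We use the following facts (McSherry and Talwar, 2007; Bun and Steinke, 2016).

- Suppose one record changes a score $f$ by at most $\varsigma$. Sampling from a finite set $\Theta$ proportionally to $e^{-\kappa f}$ is then $2\kappa\varsigma$-differentially private, and hence $2\kappa^2\varsigma^2$-zCDP. The sampled score exceeds $\min f+(\log|\Theta|+t)/\kappa$ with probability at most $e^{-t}$.
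- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\varsigma$ is $\varsigma^2/(2\sigma^2)$-zCDP.
- For a fixed pair of data sets, these Rényi bounds add under adaptive composition and are preserved by post-processing.

Replacing one record affects at most two cells. In each, it exchanges at most one member of each batch, so $\bar X$ and $\bar X'$ move by at most $2/(c_0N)$ in the supremum norm. Steps 1 and 2 therefore cost at most $(8\ell+2Kr)/(c_0^2N)$ per affected cell. By Assumption 3, this is at most $B/(4n)$.

For Step 3, condition on the released $\hat\vartheta$. The order statistic $\Lambda$ is 1-Lipschitz in $z$ for the supremum norm, so each $y_j$ moves by at most $4/(c_0N)$. Each version of $y$ has at most $D$ nonzero entries. The squared Euclidean sensitivity is thus at most $32D/(c_0N)^2$, and the cost is at most $B/(4n)$. The total over two cells is at most $B/n$.

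### A.2 Accuracy of the releases

By Chernoff's bound, the probability that some cell needs padding is at most $2Ks\,e^{-c_0n/(8s)}\lesssim1/n$. Since (3) is truncated, we may analyze it with the padding replaced by fresh draws, at a cost of $O(1/n)$ in mean squared error. All batches are then independent samples.

**Lemma 1.** *In each cell, for every coordinate $j$:*

(a) $\mathbb E\|\hat\vartheta-\vartheta\|_2^2\lesssim\ell/N$.

(b) $|\mathbb E(\vartheta_j^\circ-\vartheta_j)|\le1/n$ *and* $\mathbb E(\vartheta_j^\circ-\vartheta_j)^2\lesssim1/N$.

(c) $|\mathbb E(\tilde\vartheta_j-\vartheta_j)|^2\lesssim\psi/N+n^{-2}$ *and* $\mathbb E(\tilde\vartheta_j-\vartheta_j)^2\lesssim(1+s\psi)/N$.

*Proof.* Let $\varepsilon$ be either batch mean minus $\vartheta$. By Hoeffding's inequality, $\mathbb Ee^{c_1N\varepsilon_j^2}\le2$ for a constant $c_1>0$. Let $V_u$ be the average of the $u$ largest $\varepsilon_j^2$. Convexity gives $e^{c_1NV_u}\le u^{-1}\sum_je^{c_1N\varepsilon_j^2}$, and Jensen's inequality then gives

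$$\mathbb EV_u\le\frac{\log(2d/u)}{c_1N}.\tag{5}$$

(a) Some point of $\Theta$ is within $1/N$ of $\vartheta$ in every coordinate. Hence $\|\hat\vartheta-\vartheta\|_\infty$ is at most $2\|\varepsilon\|_\infty+1/N$ plus the excess score of the sampled point. Since $\log|\Theta|\lesssim\ell$, this excess has second moment $O(\ell/N)$. Apply (5) with $u=1$, and use that $\hat\vartheta-\vartheta$ is $2r$-sparse.

(b) This follows directly from Step 2.

(c) Let $E_D$ be the sum of the $D$ largest $z_j^2$. Then $\|y\|_2^2\le E_D$ and $D\Lambda^2\le E_D$. Considering $d\le B$ and $d>B$ separately shows that $D\log(2d/D)\le2B\psi$. Since $z=(\bar X'-\vartheta)+(\vartheta-\hat\vartheta)$, part (a) and (5) give

$$\mathbb EE_D\lesssim(\ell+B\psi)/N.$$

If $d\le B$, then $\Lambda=0$. Otherwise $D=B\ge\ell$ and $\psi\ge\log2$. In both cases $\mathbb E\Lambda^2\lesssim\psi/N$. Now write

$$\tilde\vartheta_j-\vartheta_j=(\bar X_j'-\vartheta_j)+(y_j-z_j)+(\tilde y_j-y_j).$$

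The first term is centered with variance $O(1/N)$. The second is at most $\Lambda$ in absolute value.

Under the privacy budget, the third term is centered with variance $\sigma^2\asymp sD/(BN)\lesssim s\psi/N$. Under the bit budget, use $\mathbb E\{\operatorname{sign}(g^\top y)g\}=\sqrt{2/\pi}\,y/\|y\|_2$ for $y\ne0$. The third term then has conditional bias at most $1/n$, and second moment of order at most

$$\mathbb EE_D/Q+n^{-2}\lesssim\frac{s(\ell+B\psi)}{BN}+n^{-2}\lesssim\frac{1+s\psi}{N}.\qquad\square$$

### A.3 Proof of Proposition 1

In each stratum, the summand of (3) minus $\beta_k^\top\alpha_p$ equals

$$(\hat{\mathsf A}_{k,p}-\hat\alpha_p^\top\beta_k)+(\hat{\mathsf B}_{k,p}-\hat\beta_k^\top\alpha_p)-(\hat\beta_k-\beta_k)^\top(\hat\alpha_p-\alpha_p).$$

The two factors of the last term come from different arms, so they are independent even when $k=p$. By the Cauchy–Schwarz inequality and Lemma 1(a), the average of this term over strata has second moment $O\{(s\ell/n)^2\}=O(1/n)$.

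The remaining terms are sums of expressions $u_l^\top e_l$. Here $u_l$ is built from fitted models of one arm, and $e_l$ is the error of a correction from the other arm. Thus $u_l$ is independent of $e_l$, and different strata are independent. It follows that

$$\mathbb E\Big(\frac1s\sum_lu_l^\top e_l\Big)^2\le\max_l\mathbb E\|u_l\|_1^2\,\Big\{\max_{l,j}(\mathbb Ee_{l,j})^2+\frac1s\max_{l,j}\mathbb Ee_{l,j}^2\Big\}.$$

For a directed correction, $\|u_l\|_1\le r$, and Lemma 1(b) bounds the right side by $O(1/n)$.

An undirected correction appears only if the pair does not converse. In that case $u_l$ is a difference of two fitted models, so $\mathbb E\|u_l\|_1^2\lesssim H^2+s\ell/n$. Lemma 1(c) gives a bound of order

$$\Big(H^2+\frac{s\ell}n\Big)\frac{1+s\psi}{n}\lesssim\frac1n+\Delta^2,$$

because $s\ell(1+s\psi)\le2(s\ell)^2\le2n$. $\square$

## Appendix B. Information carried by an early message

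The construction is a statistical form of the index problem (Kremer et al., 1999) and the hide-and-seek problem (Shamir, 2014). The chain-rule argument follows the direct-sum method of Bar-Yossef et al. (2004) and Braverman et al. (2016). The passage from privacy to mutual information is due to McGregor et al. (2010) and Bun and Steinke (2016). We add two rare values $\pm\mu'$ to the prior, chosen to dominate the squared likelihood ratio. This avoids truncating that ratio and gives the sharp dependence on $d/B$.

In this appendix, $I(\cdot\,;\cdot)$ denotes mutual information. Fix $w=1/100$, $0<\mu\le1/4$ and $|\gamma|\le1$, and put $\mu'=2\mu/(1+\mu^2)$. Let $v$ be a fair sign, and draw $b$ according to

$$\mathbb P(b=\pm\mu\mid v)=(1-w)\frac{1\pm\gamma v}{2},\qquad \mathbb P(b=\pm\mu'\mid v)=\frac w2.\tag{6}$$

### B.1 One mediator

**Lemma 2.** *Given $(v,b)$, let $X$ consist of $u$ independent signs with mean $b$. Let $Z$ be any randomized function of $X$. Then*

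$$I(v;Z)\le\frac{2\gamma^2}{w}e^{4u\mu^2}\,I_P(X;Z),$$

*where $I_P$ is computed with $X$ drawn from the uniform law $P$ on $\{-1,1\}^u$.*

*Proof.* Put $f_b(x)=\prod_i(1+bx_i)$. Given $v$, the density of $X$ with respect to $P$ is $g+\gamma vh$, where

$$g=\frac{1-w}2(f_\mu+f_{-\mu})+\frac w2(f_{\mu'}+f_{-\mu'}),\qquad h=\frac{1-w}2(f_\mu-f_{-\mu}).$$

We have $f_{\pm\mu}^2=(1+\mu^2)^uf_{\pm\mu'}$ and $h^2\le(f_\mu^2+f_{-\mu}^2)/4$. Therefore

$$h^2\le\frac{e^{u\mu^2}}{2w}\,g,\qquad Ph^2\le\frac{e^{u\mu^2}}2.$$

The inequality of arithmetic and geometric means gives

$$g\ge(1-\mu'^2)^{u/2}=\Big(\frac{1-\mu^2}{1+\mu^2}\Big)^u\ge e^{-3u\mu^2}.$$

Let $P'$ be any law on $\{-1,1\}^u$. Since $Ph=0$, the Cauchy–Schwarz inequality yields

$$\begin{aligned}(P'h)^2&\le\sum_x(\sqrt{P'}-\sqrt P)^2\ \sum_xh^2(\sqrt{P'}+\sqrt P)^2\\&\le2\,\mathrm{KL}(P'\|P)\,(P'h^2+Ph^2)\\&\le\frac2we^{4u\mu^2}\,\mathrm{KL}(P'\|P)\,P'g.\end{aligned}\tag{7}$$

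Let $P_z$ be the conditional law of $X$ given $Z=z$ when $X\sim P$. Relative to the law of $Z$ under $X\sim P$, the law of $Z$ given $v$ has density $P_zg+\gamma vP_zh$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$I(v;Z)\le\gamma^2\,\mathbb E_P\frac{(P_Zh)^2}{P_Zg}.$$

Apply (7) with $P'=P_Z$, and use $\mathbb E_P\mathrm{KL}(P_Z\|P)=I_P(X;Z)$. $\square$

### B.2 A block of strata

We use the following *elementary* distributions. At every site, $(L,A)$ is uniform and $R=0$. Each vector $\alpha_k(l)$ and $2\beta_k(l)$ is a coordinate vector multiplied by a number in $[-1/2,1/2]$. The times $T$ and $C$ take values in $\{t_0,\infty\}$.

- Among treated patients, $M$ has density $1+\alpha_k(l)^\top m$ with respect to the uniform law. Survival has probability $1/2$ whatever the value of $M$, and there is no censoring.
- Among controls, $M$ is uniform and $\mathbb P(T>\nu\mid M)=1/2+\beta_k(l)^\top M$. We set $C=\infty$ exactly when an independent uniform variable is at most $G_k(l,M)$.

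Fix a non-conversing pair $(k,p)$. One of its sites, called *early*, has its last round no later than the first round of the other, called *late*. Fix a set $\mathcal L$ of strata, and fix elementary mechanisms outside $\mathcal L$.

Independently for each $l\in\mathcal L$, draw a fair sign $v_l$ and an independent index $J_l$. The index is $0$ with probability $w$, and otherwise uniform on $\{1,\ldots,d\}$. Draw $b_l$ from (6) if $J_l\ne0$, and set $b_l=0$ otherwise. Write $\mathbf e_j$ for the coordinate vectors, with $\mathbf e_0=0$. Of the two vectors $\alpha_p(l)$ and $2\beta_k(l)$, set

$$\text{the early site's vector}=b_l\,\mathbf e_{J_l},\qquad\text{the late site's vector}=\tfrac H4\,v_l\,\mathbf e_{J_l}.$$

All other coefficient vectors in stratum $l$ are zero. These choices satisfy Assumption 1 if $2\mu\le H$. By (1), the block contributes

$$\frac H{8s}\sum_{l\in\mathcal L}b_lv_l\tag{8}$$

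to $\zeta_{k,p}$, and nothing to any other entry. Moreover, $\mathbb E(b_lv_l)=\gamma(1-w)^2\mu$ and $|b_l|\le2\mu$. Let $\mathbb T_\gamma$ be the resulting law of the transcript and the public random numbers.

**Lemma 3.** *Under either budget,*

$$\mathrm{TV}(\mathbb T_\gamma,\mathbb T_0)\le\frac{|\gamma|}{w}\,e^{2n\mu^2/s}\sqrt{\frac{3B}{d}}+s\,e^{-n/(6s)}.$$

*Proof.* **Step 1: the informative data.** If the early site is the mediator source, let $X_l$ be the matrix whose rows are the vectors $M$ of its treated patients in stratum $l$.

If it is the outcome source, put $Y=2I(T>\nu)-1$, and let the rows of $X_l$ be the vectors $YM$ of its controls. The pair $(Y,M)$ has density $1+b_lY\mathbf e_{J_l}^\top M$ with respect to the uniform law, so $Y$ is a fair sign independent of $YM$.

In both cases, given the parameters, the entries of $X_l$ are independent signs. They have mean $b_l$ in column $J_l$ and mean zero elsewhere. Write $X=(X_l)_{l\in\mathcal L}$.

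Let $\Xi$ collect the public random numbers, the data and random numbers of all sites other than $k$ and $p$, and the remaining variables that generate the early site's data. The latter are the strata, arms, survival indicators and censoring uniforms of the patients represented in $X$, and the full records of its other patients. Then $\Xi$ is independent of $(J,v,b)$. Given $\Xi$, each row of $X$ determines one record.

By Chernoff's bound, every $X_l$ has at most $n/s$ rows, except on a $\Xi$-measurable event of probability at most $se^{-n/(6s)}$. We condition from now on on a value of $\Xi$ outside this event.

**Step 2: reduction to mutual information.** Let $Z$ contain all messages up to and including the early site's last round, except any message of the late site. Then $Z$ is a randomized function of $X$ alone. The early site does not speak again, and the law of the late site's data depends on the prior only through $(J,v)$. The full transcript can therefore be generated from $(Z,J,v)$ by a rule that does not depend on $\gamma$.

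The law of $(Z,J)$ does not depend on $\gamma$. When $\gamma=0$, $v$ is independent of $(Z,J)$. Hence the Kullback–Leibler divergence between the two conditional transcript laws is at most $I(v;Z\mid J)$, computed under $\gamma$.

**Step 3: the budget.** We claim that $I(X;Z\mid J)\le3B$. Under the bit budget, this holds because $Z$ takes at most $2^B$ values.

Under the privacy budget, the rows $X^{(i)}$ are independent given $(J,b)$. Changing one row changes the law of $Z$ by at most $B/n$ in Kullback–Leibler divergence. Independence and convexity give

$$I(X;Z\mid J,b)\le\sum_iI(X^{(i)};Z\mid X^{(-i)},J,b)\le B.$$

Given $J$, the vector $b$ takes at most $4^s$ values. Thus $I(X;Z\mid J)\le B+s\log4\le3B$.

**Step 4: summing over mediators and strata.** Given $J$, the pairs $(v_l,X_l)$ are independent across strata. The chain rule gives

$$I(v;Z\mid J)\le\sum_lI(v_l;Z,X_{<l}\mid J,v_{<l})=\sum_lI(v_l;Z\mid J,X_{<l}).\tag{9}$$

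The equality uses that $v_l$ is independent of $(X_{<l},v_{<l})$ given $J$, and that $v_{<l}$ is independent of $(v_l,Z)$ given $(J,X_{<l})$.

Fix $l$ and condition on $(J_{-l},X_{<l})$. After averaging over $X_{>l}$, the variable $Z$ is a randomized function of $X_l$, by a rule that does not depend on $(J_l,v_l)$. If $J_l=0$, it is independent of $v_l$. If $J_l=j\ge1$, the other columns are uniform, as they are when $J_l=0$. Averaging over these columns and applying Lemma 2 to the column $X_{l,j}$ gives

$$I(v_l;Z\mid J_l=j)\le\kappa\,I(X_{l,j};Z\mid J_l=0),\qquad\kappa=\frac{2\gamma^2}{w}e^{4n\mu^2/s}.$$

The columns are independent when $J_l=0$, an event of probability $w$. Hence

$$I(v_l;Z\mid J_l)\le\frac\kappa d\sum_jI(X_{l,j};Z\mid J_l=0)\le\frac\kappa dI(X_l;Z\mid J_l=0)\le\frac{\kappa}{wd}I(X_l;Z\mid J_l).$$

Average over $(J_{-l},X_{<l})$ and substitute in (9). The chain rule and Step 3 give

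$$I(v;Z\mid J)\le\frac\kappa{wd}I(X;Z\mid J)\le\frac{6\gamma^2B}{w^2d}e^{4n\mu^2/s}.$$

Pinsker's inequality and averaging over $\Xi$ complete the proof. $\square$

## Appendix C. Lower bounds

Given $\epsilon_1\in(0,1)$, choose

$$\Gamma=\frac{\epsilon_1^2w^2d}{3B},\qquad\mu^2=\frac s{4n}\max(1,\log\Gamma),\qquad\gamma_0^2=\min(1,\Gamma/e).$$

Then $\mu^2\le s\ell/(4n)\le1/(4\sqrt n)$, so $\mu\le1/4$. Also $\gamma_0^2e^{4n\mu^2/s}=\Gamma$. Lemma 3 gives

$$\mathrm{TV}(\mathbb T_\gamma,\mathbb T_0)\le\epsilon_1+se^{-n/(6s)}\qquad\text{for }|\gamma|\le\gamma_0.\tag{10}$$

The last term tends to zero, because $s\le\sqrt n$. Finally, with constants depending on $\epsilon_1$,

$$H^2\gamma_0^2\mu^2\asymp\frac{H^2s}{n}\log(1+\Gamma)\asymp\Delta^2.\tag{11}$$

### C.1 Proof of Proposition 2

**The term $1/n$.** Give all sites and strata the elementary mechanism $\beta=\mathbf e_1/4$, $\alpha=\pm x\mathbf e_1$, with $x=1/(4\sqrt{Kn})$. Both choices belong to $\mathcal M$ for every $H$, and they give $\zeta_\omega=\pm x/4$. The Kullback–Leibler divergence between the laws of the pooled data is at most $3Knx^2=3/16$. Le Cam's two-point bound gives a risk of order at least $1/n$.

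**The term $\Delta^2$.** Fix a non-conversing pair. Take $\epsilon_1=1/10$, and let $\mathcal L$ contain all strata, so that $\zeta_\omega=\omega_{k,p}\zeta_{k,p}$. By (11), the first bound already suffices in two cases:

- If $H<2\mu$, then $\Delta^2\lesssim\mu^4\lesssim1/n$.
- If $\gamma_0<1$ and $s\gamma_0^2<150$, then $\Delta^2\lesssim\gamma_0^2s/n\lesssim1/n$.

Suppose that neither holds. The prior is then supported on $\mathcal M$. Let $\bar W$ be the average of $W_l=b_lv_l/\mu$. We claim that $\mathbb P(\bar W<\gamma_0/2)\le0.12$ when $\gamma=\gamma_0$.

If $\gamma_0=1$, then $\mathbb P(W_l\ne1)\le2w$ and $|W_l-1|\le3$, so Markov's inequality gives the bound $12w=0.12$. If $s\gamma_0^2\ge150$, Chebyshev's inequality gives the bound $4/(0.48^2s\gamma_0^2)\le0.12$.

By (8), $\zeta_{k,p}\ge H\gamma_0\mu/16$ with probability at least $0.88$ under $\gamma_0$. By symmetry, $\zeta_{k,p}\le-H\gamma_0\mu/16$ with the same probability under $-\gamma_0$. By (10), $\mathrm{TV}(\mathbb T_{\gamma_0},\mathbb T_{-\gamma_0})\le1/4$, so

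$$\mathbb P_{\gamma_0}(\hat\zeta_\omega\le0)+\mathbb P_{-\gamma_0}(\hat\zeta_\omega>0)\ge3/4.$$

Under one of the two priors, the error is therefore at least $\omega_{k,p}H\gamma_0\mu/16$ with probability at least $3/8-0.12>1/4$. The result follows from (11). $\square$

### C.2 Proof of Proposition 3

Take $\epsilon_1=\epsilon/(4K^2)$. Since $n\ge(s\ell)^2$,

$$H^2/\mu^2\ge4H^2s\ell\ge4n\Delta^2\to\infty,$$

so $2\mu\le H$ for large $n$. Also $s\gamma_0^2\to\infty$: this quantity equals $s$ when $\gamma_0=1$, and is of order $s\psi\gtrsim n\Delta^2$ otherwise.

Assign to each ordered pair $(k,p)$ its own block of $s'=\lfloor s/K^2\rfloor$ strata, and set all coefficients in unassigned strata to zero. Define $\Pi_F$ independently across blocks, as follows.

- For a non-conversing pair, use the prior of Appendix B.2 with $\gamma=\gamma_0F_{k,p}$.
- For a conversing pair, set $\beta_k(l)=H\mathbf e_1/8$ and $\alpha_p(l)=F_{k,p}\gamma_0(1-w)^2\mu\,\mathbf e_1$. All other vectors in the block are zero.

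Put $\Delta'=H\gamma_0(1-w)^2\mu s'/(8s)$, which is of order $\Delta$ by (11). Conversing entries equal $\Delta'F_{k,p}$. For any other entry, (8) shows that $\zeta_{k,p}/\Delta'$ has mean $F_{k,p}$ and variance $O\{1/(s\gamma_0^2)\}$. This proves part 1.

For part 2, pass from $F$ to $F'$ one non-conversing block at a time, going through $\gamma=0$. There are at most $2K^2$ steps. At each step, condition on the mechanisms in the other blocks and apply (10). By convexity and the triangle inequality, the total variation distance is at most $2K^2\{\epsilon_1+se^{-n/(6s)}\}\le\epsilon$ for large $n$. $\square$

### C.3 Proofs of the corollaries

*Corollary 1.* The characterization follows from Propositions 1 and 2. Two distinct sites that each speak once cannot converse. The sites that speak at least twice must therefore form a vertex cover.

Conversely, let a minimum cover speak in rounds 1 and 3, and all other sites in round 2. Every edge then converses. For $\zeta$ and for the whole table, the graph is complete and its minimum cover has $K-1$ vertices. $\square$

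*Corollary 2.* Let $z=(1,0,-1,0,\ldots,0)$. Put $F^{\rm out}_{k,p}=z_k$ and $F^{\rm med}_{k,p}=z_p$, and extend $F^{\rm int}$ in (4) by zeros. All three matrices have diagonal $z$, and each has exactly one nonzero component in (2). For small enough $c$, each of the three priors from Proposition 3 gives probability tending to one to the stated class, with the corresponding component dominant.

Their transcript laws are within $\epsilon$ of each other. The probabilities of naming the corresponding component under the three priors therefore sum to at most $1+2\epsilon$. Hence some distribution in the class has success probability at most $1/3+2\epsilon/3+o(1)$.

Diagonal pairs always converse, so Proposition 1 estimates the diagonal with error $O_{\mathbb P}(n^{-1/2})$. The test that rejects when $|\hat\zeta_{1,1}-\hat\zeta_{3,3}|>c\Delta/2$ thus has both error probabilities of order at most $1/(n\Delta^2)$. This proves part 1.

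Each of $\xi,\eta,\iota,\tau$ is the root mean square of an orthogonal projection of the table. Its plug-in estimate therefore has error at most $\max_{k,p}|\hat\zeta_{k,p}-\zeta_{k,p}|$. Part 2 follows from Proposition 1. $\square$

### C.4 A single binary mediator

Let $M\in\{-1,1\}$. Let the baseline covariates be the stratum together with a vector $V$ that is uniform on $\{-1,1\}^d$ in every population. Modify the elementary distributions by setting

$$\mathbb E(M\mid A,l,V,k)=A\,\alpha_k(l)^\top V,\qquad S_k^0(\nu\mid l,V,M)=\tfrac12+M\,\beta_k(l)^\top V.$$

Averaging over $V$ gives (1) again. In Step 1 of Lemma 3, take the rows to be $MV$ for treated patients and $YMV$ for controls, and include the fair sign $M$ in $\Xi$. These rows have the same laws as before. The proofs of Propositions 2 and 3 therefore apply to every model containing this family. $\square$
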